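\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\LP}{\rho_{\mathrm{LP}}}
\def\BB{\mathbb{B}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}\def\VV{\mathbb{V}}
\def\bN{\mathbf{N}}\def\bS{\mathbf{S}}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cH{\mathcal{H}}\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}

\begin{document}

\title{\bfseries The range of large deviation principles for projections of\\ $p$-radial distributions: a phase transition at $p\log n=2-\log 3$}
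\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We project a $p_n$-radial distribution on $\RR^n$ onto a uniform random $k$-frame, with $k$ fixed, and view the result as a random probability measure in the weak topology. We determine all exponents $p_n\in(0,\infty)$, radial laws and speeds for which these measures satisfy a non-trivial large deviation principle (LDP), meaning one whose rate function is good and takes a finite positive value. For $p_n\to0$ and suitably normalized radial laws, the log-determinant rate known for fixed $p$ survives, on a different set of measures, as long as $\liminf p_n\log n\ge2-\log3$. If $p_n\log n\to\alpha-\log(1+\alpha)$ with $0<\alpha<2$, the projections become $\alpha$-stable up to a scale mixture, and the rate is a maximum entropy functional. On an explicit set of stable laws it is given by an affine surface area. If $p_n\log n\to0$, no radial law and no speed yield a non-trivial LDP. We also find the exact range of exponents for which random marginals of isotropic $\ell_{p_n}^n$-balls are asymptotically standard Gaussian.\\[2mm]
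{\bf Keywords}. Large deviation principle, $\ell_p^n$-ball, phase transition, random projection, stable law\\
{\bf MSC:} 52A23, 60F10, 60E07
\end{abstract}

\section{Introduction}

A recurring theme of high-dimensional convexity is that typical marginals carry little information about a body. By Klartag's central limit theorem \cite{Kl}, most low-dimensional marginals of an isotropic convex body are nearly Gaussian. Rare events carry more, and since the work of Gantert, Kim and Ramanan \cite{GKR} they have been studied through large deviation principles (LDPs). Our terminology for these follows \cite{DZ}.

The main test case is the ball $\BB_p^n=\{x\in\RR^n:\|x\|_p\le1\}$, where $\|x\|_p^p=\sum_i|x_i|^p$. We allow all $p\in(0,\infty)$, so the ball need not be convex. Fix $k\ge1$, let $\VV_{n,k}=\{V\in\RR^{k\times n}:VV^T=I_k\}$ be the Stiefel manifold, and let $V_{n,k}$ be uniformly distributed on it. For a random vector $X^{(n)}$ in $\RR^n$ and $V\in\VV_{n,k}$, write $\mu_{VX^{(n)}}$ for the law of $VX^{(n)}$. Substituting $V_{n,k}$ for $V$ gives a random element
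\[
\mu_n:=\mu_{V_{n,k}X^{(n)}}
\]
of $\cM_1(\RR^k)$, the space of probability measures on $\RR^k$ with the weak topology.

An LDP for $\mu_n$ was proved by Johnston, Kabluchko and Prochno \cite{JKP} for the cube and $k=1$. Kabluchko and Prochno \cite{KP} treated general $k$, product measures and $\ell_p^n$-balls. Kaufmann, Sambale and Th\"ale \cite{KST} showed that the same LDP holds, up to a dilation, for the $p$-radial distributions of \cite{BGMN}. They assume that $p\in[1,\infty)\setminus\{2\}$ is fixed and that the mixing variable obeys a law of large numbers. In all these results the speed is $n$, the typical projection is Gaussian, and the rate has the form $-\frac12\log\det(I_k-AA^T)$.

We determine how far this universality extends. We let the exponent $p=p_n$, the radial law and the speed be arbitrary, and give necessary and sufficient conditions for an LDP with a good rate function that takes a finite positive value. The speed has to be proportional to $n$, and the radial law can only contribute a scale mixture. New behaviour comes from the exponent. When $p_n\to0$, the log-determinant survives down to $p_n\log n=2-\log3$. Below this value the projections are stable and the rate function is an entropy. For $p_n\log n\to0$ we prove that no choice of radial law produces such an LDP.

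Let us separate this from earlier work. Exponents with a positive limit are handled by a routine reduction to \cite{KP}, along the lines of \cite{KP,KST}. The new contributions are the regimes with $p_n\to0$ and the necessity of the conditions. For these we use the LDP of Kim and Ramanan \cite{KR} for the empirical measure of the columns of $V_{n,k}$. Kabluchko and Sonnleitner \cite{KS} contracted that LDP to study the \emph{shape} of random shadows of $\BB_p^n$ for $p>2$. Their maximum entropy problem reappears here for projected \emph{distributions} and exponents near zero. Transitions from Gaussian to stable limits, with a loss of variance at the critical point, are well known for sums of random exponentials and products \cite{Sch,BKL,BBM,CM,Ka}. The same mechanism governs our typical projections. For an LDP, however, the weighted sums must be controlled uniformly over all frames, including those with large columns.

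Section \ref{sec:pre} collects notation and the results we quote. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

We write $\cD(\xi)$ for the law of $\xi$, $\Rightarrow$ for convergence in distribution, $\LP$ for the L\'evy--Prokhorov metric and $\preceq$ for the order of symmetric matrices. The centred Gaussian law with covariance $\Sigma$ is $\cN(\Sigma)$, and $N_k\sim\gamma_k:=\cN(I_k)$. For a random variable $R\ge0$ and $\nu\in\cM_1(\RR^k)$, put $R\circ\nu:=\cD(R\xi)$, where $\xi\sim\nu$ is independent of $R$. The map $\nu\mapsto R\circ\nu$ is continuous. The set on which a rate function $\cI$ is finite is $\dom\cI$. Speeds always tend to infinity. We call an LDP \emph{non-trivial} if its rate function is good and takes some value in $(0,\infty)$.

For $p\in(0,\infty)$, the law $\bN_p$ has density and variance
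\[
f_p(x)=\frac{e^{-|x|^p/p}}{2p^{1/p}\Gamma(1+1/p)},\qquad \sigma_p^2=p^{2/p}\frac{\Gamma(3/p)}{\Gamma(1/p)}.
\]
If $Z\sim\bN_p$, then $|Z|^p/p$ has the gamma law with shape $1/p$ and rate $1$. We let $\bN_\infty$ be the uniform law on $[-1,1]$, with $\sigma_\infty^2=1/3$. The following representation is from \cite{SZ}; see also \cite{BGMN}.

\begin{proposition}\label{prop:SZ}
Let $p\in(0,\infty)$ and let $Z^{(n)}=(Z_1,\dots,Z_n)$ have i.i.d.\ coordinates with law $\bN_p$. Then $Y^{(n)}:=Z^{(n)}/\|Z^{(n)}\|_p$ follows the cone probability measure on $\partial\BB_p^n$ and is independent of $\|Z^{(n)}\|_p$. If $U$ is uniform on $[0,1]$ and independent of $Y^{(n)}$, then $U^{1/n}Y^{(n)}$ is uniform on $\BB_p^n$.
\end{proposition}

We call $X^{(n)}$ \emph{$p$-radial} if it is distributed as the product of $Y^{(n)}$ and an independent non-negative random variable. This includes all dilates of the distributions
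\begin{equation}\label{eq:BGMN}
\mathbf P_{n,p,\mathbf W_n}=\cD\big(Z^{(n)}/(\|Z^{(n)}\|_p^p+W_n)^{1/p}\big)
\end{equation}
of \cite{BGMN,KST}, where $W_n\sim\mathbf W_n$ is non-negative and independent of $Z^{(n)}$.

We need two known LDPs. The first is \cite[Theorem D]{KP}, applied to the law $\bN_q$.

\begin{proposition}\label{prop:KP}
Let $q\in(0,\infty]\setminus\{2\}$, let $Z_1',Z_2',\dots$ be i.i.d.\ with law $\bN_q$, and put $\xi^{(n)}=(Z_1',\dots,Z_n')/\sigma_q$. Then $\mu_{V_{n,k}\xi^{(n)}}$ satisfies an LDP with speed $n$ and good rate function
\[
\cI_q(\nu)=-\tfrac12\log\det(I_k-AA^T)\quad\text{if}\quad
\nu=\cD\Big(\sigma_q^{-1}\sum_{j\ge1}A_{\bullet,j}Z_j'+(I_k-AA^T)^{1/2}N_k\Big).
\]
Here $A$ is a $k\times\infty$ matrix with columns $A_{\bullet,j}$, square-summable rows and $\|AA^T\|_{\rm op}<1$, and $N_k$ is independent of the $Z_j'$. For all other $\nu$, $\cI_q(\nu)=\infty$.
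\end{proposition}

For $q=2$ the LDP holds trivially, with $\cI_2(\gamma_k):=0$ and $\cI_2:=\infty$ elsewhere.

For $V\in\VV_{n,k}$ let $v_j=\sqrt n\,V_{\bullet,j}$ and $L_V=\frac1n\sum_{j=1}^n\delta_{v_j}$. Then
\begin{equation}\label{eq:frame}
\|v_j\|_2\le\sqrt n,\qquad\frac1n\sum_{j=1}^nv_jv_j^T=I_k.
\end{equation}
Put $C(\lambda)=\int xx^T\lambda(\mathrm dx)$. Every $L_V$ lies in the weakly compact set $\cC_k=\{\lambda\in\cM_1(\RR^k):C(\lambda)\preceq I_k\}$. Let $h(\lambda)$ be the differential entropy, with $h(\lambda)=-\infty$ if $\lambda$ has no density. The second LDP is \cite[Theorem 2.8]{KR}, read in the weak topology. The case $k=1$ is due to \cite{BDG}.

\begin{proposition}\label{prop:KR}
The sequence $L_{V_{n,k}}$ satisfies an LDP with speed $n$ and the convex good rate function
\[
\cH(\lambda)=\tfrac k2\log(2\pi e)-h(\lambda)\quad\text{for }\lambda\in\cC_k,\qquad\cH(\lambda)=\infty\quad\text{otherwise}.
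\]
Its only zero is $\gamma_k$.
\end{proposition}

Finally, for $\alpha\in(0,2)$ and $\lambda\in\cC_k$, let $\bS_\alpha(\lambda)$ be the symmetric $\alpha$-stable law with characteristic function
\[
t\mapsto\exp\Big(-c_\alpha\int|\langle t,x\rangle|^\alpha\lambda(\mathrm dx)\Big),\qquad
c_\alpha=\frac{\alpha(2-\alpha)}2\int_0^\infty\frac{1-\cos x}{x^{1+\alpha}}\dint x.
\]
Since $\|x\|_2^\alpha$ is uniformly integrable over $\cC_k$, the map $\bS_\alpha$ is continuous on $\cC_k$.

\section{Main Results}\label{sec:main}

Throughout, $k$ is fixed, $p_n\in(0,\infty)$, and $X^{(n)}$ is $p_n$-radial. Put $c_*=2-\log3$. We distinguish four regimes:
\begin{itemize}
\item[(A)] $p_n\to q$ for some $q\in(0,\infty]$;
\item[(B)] $p_n\to0$ and $\liminf p_n\log n\ge c_*$;
\item[(C)] $p_n\log n\to\alpha-\log(1+\alpha)$ for some $\alpha\in(0,2)$;
\item[(D)] $p_n\log n\to0$.
\end{itemize}
The function $\alpha-\log(1+\alpha)$ increases from $0$ to $c_*$ on $[0,2]$. Hence $(p_n)$ lies in one of the regimes exactly when $(p_n,\min\{p_n\log n,c_*\})$ converges in the compact space $[0,\infty]\times[0,c_*]$.

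With $Z_1\sim\bN_{p_n}$ and $n\ge2$, define $b_n>0$ and the normalized radius $R_n$ by
\begin{equation}\label{eq:bn}
n\,\EE\min\{1,Z_1^2/b_n^2\}=1,\qquad R_n=b_n\,n^{-1/2-1/p_n}\,\|X^{(n)}\|_{p_n}.
\end{equation}
We will see that $b_n\sim\sigma_q\sqrt n$ in regime (A) and that $b_n^{p_n}\to1+\alpha$ in regime (C). To the regimes (A), (B) and (C) we attach the rate functions $\cI=\cI_q$, $\cI=\cJ_2$ and $\cI=\cJ_\alpha$, respectively, where
\begin{align*}
\cJ_2(\nu)&=\begin{cases}-\frac12\log\det\Sigma&\text{if }\nu=\cN(\Sigma)\text{ with }0\prec\Sigma\preceq I_k,\\ \infty&\text{otherwise,}\end{cases}\\
\cJ_\alpha(\nu)&=\inf\{\cH(\lambda):\lambda\in\cC_k,\ \bS_\alpha(\lambda)=\nu\},\qquad0<\alpha<2.
\end{align*}
Each has a unique zero $\nu_0$, namely $\gamma_k$ in (A) and (B), and $\bS_\alpha(\gamma_k)$ in (C).

\begin{theorem}\label{thm:LDP}
Let $(p_n)$ lie in regime {\rm(A)} with $q\ne2$, in regime {\rm(B)}, or in regime {\rm(C)}. Suppose that $R_n\Rightarrow R$ for a finite random variable $R$ with $\PP(R>0)>0$. Then $\nu\mapsto R\circ\nu$ is injective on $\dom\cI$, and $\mu_n$ satisfies an LDP on $\cM_1(\RR^k)$ with speed $n$ and good rate function
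\[
\cI^R(R\circ\nu)=\cI(\nu)\quad\text{for }\nu\in\dom\cI,\qquad\cI^R=\infty\quad\text{elsewhere}.
\]
\end{theorem}

In regime (B) the formula of Proposition \ref{prop:KP} persists, but the series $\sum_jA_{\bullet,j}Z_j'$ has disappeared from the measure. In regime (C) even the typical projection changes. For example, if $p_n=(1-\log2)/\log n$, then most marginals of a suitably dilated ball $\BB_{p_n}^n$ are close to a Cauchy law.

In regime (D) all projections collapse, whatever the radial law, unless mass escapes to infinity. An LDP can be recovered by normalizing with the Euclidean norm, which takes us outside the $p$-radial class.

\begin{theorem}\label{thm:D}
Suppose that $p_n\log n\to0$.
\begin{itemize}
\item[\rm(i)] If the random vectors $V_{n,k}X^{(n)}$ are tight, with $V_{n,k}$ independent of $X^{(n)}$, then
\[
\sup_{V\in\VV_{n,k}}\LP(\mu_{VX^{(n)}},\delta_0)\to0.
\]
\item[\rm(ii)] Let $\Theta^{(n)}=\sqrt n\,Y^{(n)}/\|Y^{(n)}\|_2$. Then $\mu_{V_{n,k}\Theta^{(n)}}$ satisfies an LDP with speed $n$. Its good rate function equals $\cH$ on origin-symmetric measures and is infinite elsewhere.
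\end{itemize}
\end{theorem}

The next result says that Theorem \ref{thm:LDP} cannot be extended.

\begin{theorem}\label{thm:conv}
Let $p_n\in(0,\infty)$, the $p_n$-radial vectors $X^{(n)}$ and the speed $s_n$ be arbitrary. Then $\mu_n$ satisfies a non-trivial LDP on $\cM_1(\RR^k)$ with speed $s_n$ if and only if the hypotheses of Theorem \ref{thm:LDP} hold and $s_n/n$ has a limit in $(0,\infty)$.
\end{theorem}

To compare with \cite{KST}, let $X^{(n)}/a_n$ have law \eqref{eq:BGMN}, with $a_n>0$ and $p=p_n$. Put $G=\|Z^{(n)}\|_p^p$. The quotient of $G/(G+W_n)$ and $n/(n+W_n)$ lies between $1$ and $G/n$. So if $np_n\to\infty$, the estimate \eqref{eq:T} below allows us to replace $R_n$ by $b_nn^{-1/2}a_n(n+W_n)^{-1/p}$. For fixed $p\ne2$, a non-trivial LDP with speed $n$ therefore holds exactly when $a_n(n+W_n)^{-1/p}$ converges in distribution to a finite limit that is not almost surely zero. The two theorems of \cite{KST} correspond to constant limits, and their uniform integrability assumption can be dropped.

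In regimes (B) and (C), the limit of $W_n/n$ no longer determines the rate function. Indeed, take $a_n=n^{1/2+1/p}/b_n$ and $W_n=np_nW$ for any random variable $W\ge0$. Then $W_n/n\to0$, while $R=e^{-W}$.

For the uniform distribution in isotropic position we can also resolve the critical window. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:CLT}
Let $X^{(n)}$ be uniform on the dilate of $\BB^n_{p_n}$ for which its covariance is $I_n$, and put $\tau_n=(p_n\log n-2+\log3)/\sqrt{p_n}$. If $\tau_n\to\tau\in[-\infty,\infty]$, then
\[
\mu_n\to\cN\big(\Phi(\sqrt3\,\tau/2)\,I_k\big)\quad\text{in probability}.
\]
In particular, $\mu_n\to\gamma_k$ in probability if and only if $\tau_n\to+\infty$.
\end{corollary}

Our last statement identifies what replaces the determinant in regime (C). A symmetric $\alpha$-stable law $\nu$ with $\alpha<2$ has characteristic function $\exp(-c_\alpha\int|\langle t,u\rangle|^\alpha\Lambda(\mathrm du))$ for a unique even finite measure $\Lambda$ on the Euclidean sphere $\SS^{k-1}$; see \cite[Chapter 2]{ST}. Let $\mathrm du$ denote surface measure on $\SS^{k-1}$, which is counting measure for $k=1$.

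\begin{proposition}\label{prop:asa}
Let $\alpha\in(0,2)$, and let $\nu$ and $\Lambda$ be as above. Then $\cJ_\alpha(\nu)=\infty$ unless $\Lambda(\mathrm du)=g(u)\dint u$ with $g\neq0$. In that case, with $\Omega=\int g^{k/(k+\alpha)}\dint u$,
\begin{equation}\label{eq:asa}
\cJ_\alpha(\nu)\ge\log\frac{(2\pi e)^{k/2}}{(\alpha e)^{k/\alpha}\,\Gamma(1+k/\alpha)}-\frac{k+\alpha}\alpha\log\frac\Omega k.
\end{equation}
Equality holds if and only if the following integral is finite and
\begin{equation}\label{eq:asacond}
\frac{\Gamma((k+2)/\alpha)}{\Omega\,\Gamma(k/\alpha)}\Big(\frac{\alpha\Omega}k\Big)^{2/\alpha}\int_{\SS^{k-1}}g(u)^{\frac{k+2}{k+\alpha}}\,uu^T\dint u\preceq I_k.
\end{equation}
\end{proposition}

If $\alpha\ge1$ and $g$ is the positive continuous $L_\alpha$-curvature function of a convex body, then $\Omega$ is Lutwak's $L_\alpha$-affine surface area of that body \cite{Lu}. Dilating $\nu$ by $a$ multiplies the left side of \eqref{eq:asacond} by $a^2$. Thus, for bounded $g$, equality holds for all sufficiently small dilates of $\nu$. For $\alpha\in[1,2)$ the proposition also applies to the entropy problem of \cite{KS}, where the case of small Euclidean balls is solved in Theorem 11.

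\section{Proofs}\label{sec:proofs}

We write $p=p_n$. All statements and proofs remain valid when $n$ runs through a subsequence. Suprema over $V$ are taken over $\VV_{n,k}$. We use the contraction principle and the invariance of LDPs under exponential equivalence \cite[Theorems 4.2.1 and 4.2.13]{DZ}. Two random measures are exponentially equivalent, in particular, if their $\LP$-distance tends to zero uniformly in $V$.

As in \cite{KP,KST}, we pass to independent coordinates. By Proposition \ref{prop:SZ} we may assume that $R_n$ is independent of $Z^{(n)}$ and that
\begin{equation}\label{eq:rep}
VX^{(n)}=R_nT_nS_V,\qquad T_n=\frac{n^{1/p}}{\|Z^{(n)}\|_p},\qquad S_V=\frac1{b_n}\sum_{j=1}^nZ_jv_j.
\end{equation}
Put $\tilde\mu_V=\cD(S_V)$. The variable $\|Z^{(n)}\|_p^p/p$ is gamma distributed with shape $a=n/p$. With $\psi=\Gamma'/\Gamma$, its logarithm has mean $\psi(a)\in(\log a-1/a,\log a)$ and variance $\psi'(a)\le1/a+1/a^2$. Hence
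\begin{equation}\label{eq:T}
\EE(\log T_n)^2\le\frac1{np}+\frac2{n^2}.
\end{equation}
In particular, $T_n\to1$ in probability in regimes (A), (B) and (C).

By \eqref{eq:bn},
\[
\pi_n(B)=n\,\EE\big[\min\{1,Z_1^2/b_n^2\};\,|Z_1|/b_n\in B\big]
\]
defines a probability measure on $(0,\infty)$. Put $H_n(r)=\pi_n((0,1/r])$ for $r>0$ and $H_n(0)=1$. The first lemma is the source of the constant $c_*$.

\begin{lemma}\label{lem:pi}
In regime {\rm(C)}, $\pi_n$ converges in total variation to the law with density $\frac{\alpha(2-\alpha)}2\min\{1,x^2\}x^{-1-\alpha}$. In regime {\rm(B)}, $\sqrt nZ_1/b_n\to0$ in probability, and for all $M>1$ and $\varepsilon>0$,
\begin{equation}\label{eq:slow}
\sup_{x>0}\pi_n([x,Mx])\to0,\qquad H_n(M)\to1,\qquad H_n(\varepsilon\sqrt n)\to0.
\end{equation}
\end{lemma}

\begin{proof}
For $\beta>0$ let $G_n(\beta)=n\,\EE\min\{1,Z_1^2\beta^{-2/p}\}$. This function is decreasing and equals $1$ at $\beta_n:=b_n^p$. Put
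\[
w_{p,\beta}(x)=\min\{1,x^2\}\exp\big(-\beta(x^p-1)/p\big),\qquad x>0.
\]
The density of $\pi_n$ is proportional to $w_{p,\beta_n}$. A change of variables and Stirling's formula give, as $p\to0$,
\[
G_n(\beta)=2n\beta^{1/p}f_p(\beta^{1/p})\int_0^\infty w_{p,\beta}\dint x
=(1+o(1))\,n\sqrt{\frac p{2\pi}}\,e^{-(\beta-1-\log\beta)/p}\int_0^\infty w_{p,\beta}\dint x.
\]
We have $(x^p-1)/p\ge\log x$, and the left side tends to the right as $p\to0$. So $w_{p,\beta}$ converges to, and is dominated by, $\min\{1,x^2\}x^{-\beta}$. For fixed $\beta\in(1,3)$ this function has integral $2/((\beta-1)(3-\beta))$, and therefore
\[
p\log G_n(\beta)=p\log n-(\beta-1-\log\beta)+o(1).
\]
By monotonicity, $\beta_n\to1+\alpha$ in regime (C), and $\liminf\beta_n\ge3$ in regime (B). The assertion for (C) now follows by dominated convergence.

Consider regime (B). The image of $\pi_n$ under the logarithm has density proportional to $e^{\ell(y)}$, where $\ell(y)=y+\min\{0,2y\}-\beta_ne^{py}/p$ is concave. For large $n$ we have $\ell'\le-1$ on $(0,\infty)$. The maximum of $\ell$ is attained at the point $y_0\le0$ with $\beta_ne^{py_0}=\min\{\beta_n,3\}$. For $s>0$,
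\[
\ell'(y_0-s)=3-\min\{\beta_n,3\}e^{-ps},
\]
which tends to $0$ uniformly for bounded $s$. Let $m_n$ be the maximum of the density. For every fixed $L$, the density is $(1-o(1))m_n$ on $[y_0-L,y_0]$, so $m_n\to0$. The first two claims in \eqref{eq:slow} follow from
\[
\pi_n([x,Mx])\le m_n\log M,\qquad1-H_n(M)\le m_n(\log M+1).
\]

By Markov's inequality and \eqref{eq:bn}, $\PP(\sqrt n|Z_1|/b_n>M)\le\max\{1/n,1/M^2\}$. The density of $\log|Z_1|$ has maximum $2f_p(1)\sim\sqrt{p/(2\pi)}$, so $\PP(\varepsilon\le\sqrt n|Z_1|/b_n\le M)\to0$. Thus $\sqrt nZ_1/b_n\to0$ in probability. By bounded convergence,
\[
H_n(\varepsilon\sqrt n)\le\EE\big[nZ_1^2/b_n^2;\,\sqrt n|Z_1|/b_n\le1/\varepsilon\big]\to0.\qedhere
\]
\end{proof}

In regime (B), large columns of $V$ lose their contribution to the variance. This is recorded by the matrix
\[
\Sigma_n(V)=\frac1n\sum_{j=1}^nH_n(\|v_j\|_2)\,v_jv_j^T\ \in\ \mathcal Q:=\{\Sigma:0\preceq\Sigma\preceq I_k\}.
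\]

\begin{lemma}\label{lem:approx}
Let $\bar\mu_V$ denote $\mu_{V\xi^{(n)}}$ in regime {\rm(A)}, $\cN(\Sigma_n(V))$ in regime {\rm(B)}, and $\bS_\alpha(L_V)$ in regime {\rm(C)}. Then $\sup_V\LP(\tilde\mu_V,\bar\mu_V)\to0$.
\end{lemma}

\begin{proof}
In regime (A), $\bN_p\to\bN_q$ weakly and with second moments. By \eqref{eq:bn}, $b_n\to\infty$, and so $b_n^2/n=\EE\min\{b_n^2,Z_1^2\}\to\sigma_q^2$. We can thus couple the pairs $(Z_j,Z_j')$, independently over $j$, so that $\EE(\sqrt nZ_j/b_n-Z_j'/\sigma_q)^2=\varepsilon_n\to0$. The differences are centred, so $\EE\|S_V-V\xi^{(n)}\|_2^2=k\varepsilon_n$ for every $V$. This settles (A).

In regimes (B) and (C), the measures $\bar\mu_V$ lie in a fixed compact set. By L\'evy's continuity theorem along subsequences, it suffices to show that the two characteristic functions differ by $o(1)$ at each fixed $t\in\RR^k$, uniformly in $V$. Put
\[
\Psi_n(u)=n\,\EE\big[1-\cos(uZ_1/b_n)\big]=\int_0^\infty\frac{1-\cos(ux)}{\min\{1,x^2\}}\,\pi_n(\mathrm dx).
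\]
The integrand is at most $2(1+u^2)$. The numbers $x_j=\Psi_n(\langle t,v_j\rangle)/n$ lie in $[0,2]$, and $\sum_jx_j\le2(1+\|t\|_2^2)$ by \eqref{eq:frame}. Since $\EE e^{i\langle t,S_V\rangle}=\prod_j(1-x_j)$,
\begin{equation}\label{eq:cf}
\Big|\EE e^{i\langle t,S_V\rangle}-e^{-\sum_jx_j}\Big|\le\frac12\sum_jx_j^2\le(1+\|t\|_2^2)\max_jx_j.
\end{equation}

In regime (C), Lemma \ref{lem:pi} gives $\big|\Psi_n(u)-c_\alpha|u|^\alpha\big|\le\varepsilon_n(1+u^2)$ for all $u$, with $\varepsilon_n\to0$. By \eqref{eq:frame} and $\alpha<2$, we obtain, uniformly in $V$,
\[
\max_jx_j\to0,\qquad\sum_jx_j=c_\alpha\int|\langle t,x\rangle|^\alpha L_V(\mathrm dx)+o(1).
\]
Together with \eqref{eq:cf}, this settles (C).

In regime (B), $\max_jx_j\le\EE\min\{2,n\|t\|_2^2Z_1^2/b_n^2\}\to0$. Next, for fixed $M>0$, we claim that
\begin{equation}\label{eq:PsiB}
\sup_{r\ge0}\ \sup_{|u|\le Mr}\frac{|\Psi_n(u)-\frac12u^2H_n(r)|}{1+r^2}\to0.
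\end{equation}
Since $\pi_n((1,\infty))\to0$, we may replace $\min\{1,x^2\}$ by $x^2$ in $\Psi_n$, with an error $o(1)$ uniformly in $u$. For $r>0$ and $\varepsilon\in(0,1)$, the quantity
\[
\Big|\frac{1-\cos(ux)}{x^2}-\frac{u^2}2\mathbf 1\{x\le1/r\}\Big|
\]
is at most $M^4\varepsilon^2r^2$ for $x<\varepsilon/r$, and at most $2\varepsilon^2r^2$ for $x>1/(\varepsilon r)$. On the remaining interval it is at most $M^2r^2$, and by \eqref{eq:slow} this interval has $\pi_n$-measure $o(1)$ uniformly in $r$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:PsiB}. As $\frac1n\sum_j(1+\|v_j\|_2^2)=1+k$, we get $\sum_jx_j=\frac12\langle t,\Sigma_n(V)t\rangle+o(1)$ uniformly in $V$, and \eqref{eq:cf} finishes the proof.
\end{proof}

The map $\lambda\mapsto C(\lambda)$ is not continuous on $\cC_k$, so regime (B) needs an argument beyond contraction.

\begin{lemma}\label{lem:Sigma}
In regime {\rm(B)}, $\Sigma_n(V_{n,k})$ satisfies an LDP on $\mathcal Q$ with speed $n$ and good rate function $-\frac12\log\det\Sigma$.
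\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $F\subseteq\mathcal Q$ be closed and non-empty, and put
\[
\mathcal F=\{\lambda\in\cC_k:C(\lambda)\preceq\Sigma\text{ for some }\Sigma\in F\}.
\]
This set is closed by Fatou's lemma. Suppose that $L_{V_n}\to\lambda$ and $\Sigma_n(V_n)\to\Sigma$ along a subsequence, for some $V_n\in\VV_{n,k}$. Since $H_n\to1$ locally uniformly, $\int\chi(x)xx^T\lambda(\mathrm dx)\preceq\Sigma$ for each continuous, compactly supported $\chi$ with values in $[0,1]$. Hence $C(\lambda)\preceq\Sigma$.

By compactness, it follows that for each $\delta>0$ and all large $n$, $\Sigma_n(V)\in F$ implies $\LP(L_V,\mathcal F)\le\delta$. Apply Proposition \ref{prop:KR} and let $\delta\to0$, using that $\cH$ is good. This gives
\[
\limsup_{n\to\infty}\frac1n\log\PP(\Sigma_n(V_{n,k})\in F)\le-\inf_{\mathcal F}\cH\le\sup_{\Sigma\in F}\frac12\log\det\Sigma.
\]
The last step is the Gaussian entropy bound $h(\lambda)\le\frac12\log\det(2\pi e\,C(\lambda))$.

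\emph{Lower bound.} By continuity of the rate, it suffices to consider neighbourhoods of matrices $0\prec\Sigma\prec I_k$. Let $n>2k$ and let $B_n$ consist of the first $k$ columns of $V_{n,k}$. Its density is proportional to $\det(I_k-BB^T)^{(n-2k-1)/2}$ on $\{\|B\|_{\rm op}<1\}$; see \cite[Section 2.4]{KP}. The integral of this function is bounded in $n$. Thus every neighbourhood $O$ of $B_*=(I_k-\Sigma)^{1/2}$ satisfies
\begin{equation}\label{eq:corner}
\liminf_{n\to\infty}\frac1n\log\PP(B_n\in O)\ge\frac12\log\det\Sigma.
\end{equation}
By invariance under rotations of the last $n-k$ coordinates, $V_{n,k}=(B_n,D_nV')$. Here $D_n=(I_k-B_nB_n^T)^{1/2}$, and $V'$ is uniform on $\VV_{n-k,k}$ and independent of $B_n$.

The columns of $B_*$ are non-zero. So, for small $O$, the last claim in \eqref{eq:slow} shows that the first $k$ terms of $\Sigma_n(V_{n,k})$ tend to zero uniformly on $\{B_n\in O\}$. Put $v_j'=\sqrt n\,V'_{\bullet,j}$. The function $(1-H_n(r))r^2$ is non-decreasing and $\|D_n\|_{\rm op}\le1$. Therefore the sum of the other terms differs from $D_n^2$, in operator norm, by at most
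\[
\Delta_n=\frac1n\sum_{j=1}^{n-k}\big(1-H_n(\|v_j'\|_2)\big)\|v_j'\|_2^2.
\]
The variable $\|v_1'\|_2^2/n$ has the beta law with parameters $k/2$ and $(n-2k)/2$, so $\EE\|v_1'\|_2^4$ is bounded. Since $H_n\to1$ locally uniformly, $\EE\Delta_n\to0$.

Given $\delta>0$, choose $O$ so small that $\|D_n^2-\Sigma\|_{\rm op}<\delta$ on $\{B_n\in O\}$. For large $n$, the event $\{B_n\in O,\Delta_n<\delta\}$ implies $\|\Sigma_n(V_{n,k})-\Sigma\|_{\rm op}<3\delta$. By independence, its probability is at least $\frac12\PP(B_n\in O)$. Now \eqref{eq:corner} gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:transfer}
Assume regime {\rm(A)}, {\rm(B)} or {\rm(C)}, with $q=2$ allowed, and let $K$ be the closure of $\dom\cI$. Then $K$ is compact, and $\tilde\mu_{V_{n,k}}$ satisfies an LDP with speed $n$ and good rate function $\cI$. In particular, $\tilde\mu_{V_{n,k}}\to\nu_0$ in probability. If $R_n\Rightarrow R$ with $R$ finite, possibly zero, then
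\begin{equation}\label{eq:transfer}
\sup_V\LP(\mu_{VX^{(n)}},R\circ\tilde\mu_V)\to0,\qquad\sup_V\LP(\mu_{VX^{(n)}},R\circ K)\to0.
\end{equation}
\end{lemma}

\begin{proof}
The LDP for $\bar\mu_{V_{n,k}}$ is Proposition \ref{prop:KP} in regime (A). It follows by contraction from Lemma \ref{lem:Sigma} in (B), and from Proposition \ref{prop:KR} in (C). Lemma \ref{lem:approx} transfers it to $\tilde\mu_{V_{n,k}}$.

We check that $K$ is compact and contains every $\bar\mu_V$. In (A), all members of $\dom\cI_q$ have covariance $I_k$, and $\bar\mu_V$ is the limit of those given by $A=(1-\varepsilon)V$. In (B), $K=\{\cN(\Sigma):\Sigma\in\mathcal Q\}$. In (C), $K=\bS_\alpha(\cC_k)$, because $\dom\cH$ is dense in $\cC_k$: if $\cD(\xi)\in\cC_k$ and $N_k$ is independent of $\xi$, then $\cD(\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon N_k)\in\dom\cH$.

Now take any $V_n\in\VV_{n,k}$. By Lemma \ref{lem:approx}, every subsequence has a further subsequence along which $\tilde\mu_{V_n}\to\nu$ for some $\nu\in K$. By \eqref{eq:rep}, independence and $T_n\to1$, both $\mu_{V_nX^{(n)}}$ and $R\circ\tilde\mu_{V_n}$ then converge to $R\circ\nu$. This proves \eqref{eq:transfer}.
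\end{proof}

Call $\nu=\cD(\xi)$ \emph{regular} if it is origin-symmetric and, for each $t\ne0$, the variable $\langle t,\xi\rangle$ has a bounded density and a finite absolute moment of some positive order. All members of $\dom\cI$ are regular. Indeed, in (A) and (B) they have finite variance and a non-degenerate Gaussian factor. In (C) their one-dimensional marginals are non-degenerate stable laws, since members of $\dom\cH$ have densities.

\begin{lemma}\label{lem:inj}
If $\PP(R>0)>0$, then $\nu\mapsto R\circ\nu$ is injective on regular measures.
\end{lemma}

\begin{proof}
Let $\eta=\langle t,\xi\rangle$ with $t\neq0$. For real $s$,
\[
\EE\big[|R\eta|^{is};R\eta\ne0\big]=\EE\big[R^{is};R>0\big]\,\EE|\eta|^{is}.
\]
The first factor on the right is non-zero near $s=0$, so $R\circ\nu$ determines $\EE|\eta|^{is}$ there. By regularity, $z\mapsto\EE|\eta|^z$ is holomorphic in a strip around the imaginary axis. It is therefore determined on the whole axis. This determines the law of $\log|\eta|$, and by symmetry that of $\eta$. The Cram\'er--Wold theorem completes the proof.
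\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
By Lemma \ref{lem:transfer} and contraction, $R\circ\tilde\mu_{V_{n,k}}$ satisfies an LDP with good rate function $\nu'\mapsto\inf\{\cI(\nu):R\circ\nu=\nu'\}$. By Lemma \ref{lem:inj} this is $\cI^R$. By \eqref{eq:transfer}, $\mu_n$ satisfies the same LDP.
\end{proof}

In regime (D) the variable $T_n$ need not concentrate, so we argue directly. The integration by parts for Gibbs weights in the next proof is a standard device from spin glass theory \cite{Ta}.

\begin{proof}[Proof of Theorem \ref{thm:D}]
Put $\eta_j=\log|Z_j|$ and $\zeta_j=|Z_j|^p-1$. The density $\phi$ of $\eta_j$ is proportional to $\exp(y-e^{py}/p)$, so
\begin{equation}\label{eq:score}
\phi'(y)=-(e^{py}-1)\phi(y).
\end{equation}
Let $d_n=\EE\max\{0,\zeta_1,\dots,\zeta_n\}$. For $0<ps\le1/2$ we have $\log\EE e^{s\zeta_1}=-s-p^{-1}\log(1-ps)\le ps^2$. Jensen's inequality gives $d_n\le s^{-1}\log(n+1)+ps$. Taking $s=\sqrt{\log(n+1)/p}$, we find for large $n$ that
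\begin{equation}\label{eq:dn}
d_n\le2\sqrt{p\log(n+1)}\to0.
\end{equation}

\emph{One coordinate dominates.} The weights $\omega_j=e^{2\eta_j}/\sum_ie^{2\eta_i}$ satisfy $\partial\omega_j/\partial\eta_j=2\omega_j(1-\omega_j)$. Integration by parts with \eqref{eq:score} gives
\[
2\,\EE\Big[1-\sum_j\omega_j^2\Big]=\EE\sum_j\omega_j\zeta_j\le d_n.
\]
Since $\sum_j\omega_j^2\le\max_j\omega_j$, it follows that
\begin{equation}\label{eq:dom}
\|Z^{(n)}\|_\infty/\|Z^{(n)}\|_2\to1\quad\text{in probability}.
\end{equation}

\emph{Its size is spread over many scales.} By \eqref{eq:score}, $\phi(y)=\EE[\zeta_1;\eta_1>y]$. The density of $\log\|Z^{(n)}\|_\infty$ at $y$ therefore equals
\[
\sum_{j=1}^n\EE\big[\zeta_j;\ \eta_j>y,\ \eta_i\le y\text{ for all }i\ne j\big]\le d_n,
\]
because the $n$ events are disjoint. Now $\log\|Z^{(n)}\|_\infty=\log\|Y^{(n)}\|_\infty-\log T_n+p^{-1}\log n$, with independent terms. Put $\theta_n=(1/(np)+2/n^2)^{1/2}$. By \eqref{eq:T}, $\PP(|\log T_n|\le2\theta_n)\ge3/4$. Hence, for each $L>0$,
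\begin{equation}\label{eq:spread}
\sup_{y\in\RR}\PP\big(\log\|Y^{(n)}\|_\infty\in[y,y+L]\big)\le\tfrac43d_n(L+4\theta_n)\to0.
\end{equation}
Here we used that $d_n\theta_n=O(\sqrt{\log n/n})$ by \eqref{eq:dn}, however small $p$ is.

For both parts of the theorem, note that if the law of a square-integrable vector $\xi$ in $\RR^n$ is invariant under signed permutations, then
\begin{equation}\label{eq:iso}
\EE\|V\xi\|_2^2=\frac kn\,\EE\|\xi\|_2^2\qquad\text{for all }V\in\VV_{n,k}.
\end{equation}

(i) The vector $V_{n,k}X^{(n)}$ has the law of $\|X^{(n)}\|_2V_{n,k}e_1$, and $\sqrt n\,V_{n,k}e_1\Rightarrow N_k$. Thus $\|X^{(n)}\|_2/\sqrt n$ is tight, and so is $\|X^{(n)}\|_\infty/\sqrt n$. Conditioning on the radius and using \eqref{eq:spread}, we get
\[
\PP\big(\varepsilon\le\|X^{(n)}\|_\infty/\sqrt n\le M\big)\to0\qquad\text{for all }0<\varepsilon<M.
\]
Hence $\|X^{(n)}\|_\infty/\sqrt n\to0$ in probability. By \eqref{eq:dom} the same holds for $\|X^{(n)}\|_2/\sqrt n$. Applying \eqref{eq:iso} to $X^{(n)}\mathbf 1\{\|X^{(n)}\|_2\le\varepsilon\sqrt n\}$ gives
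\[
\sup_V\PP\big(\|VX^{(n)}\|_2>\sqrt\varepsilon\big)\le k\varepsilon+o(1),
\]
which proves (i).

(ii) Let $j_*$ maximize $|Z_j|$, and put $\Theta'=\sqrt n\operatorname{sgn}(Z_{j_*})e_{j_*}$. This vector is uniform on the $2n$ points $\pm\sqrt n\,e_j$, so $\mu_{V\Theta'}$ is the average of $L_V$ and its reflection in the origin. The law of $\Theta^{(n)}-\Theta'$ is invariant under signed permutations, and
\[
\|\Theta^{(n)}-\Theta'\|_2^2=2n\big(1-\|Z^{(n)}\|_\infty/\|Z^{(n)}\|_2\big).
\]
By \eqref{eq:dom} and \eqref{eq:iso}, $\sup_V\LP(\mu_{V\Theta^{(n)}},\mu_{V\Theta'})\to0$. It remains to contract Proposition \ref{prop:KR} under symmetrization. Since $\cH$ is convex and invariant under reflection, symmetrization does not increase it. So the contracted rate function is the stated one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Sufficiency follows from Theorem \ref{thm:LDP}, since $\cI^R$ has a unique zero and is finite at more than one point.

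Conversely, assume a non-trivial LDP with speed $s_n$ and rate function $J$. The distance from $\mu_n$ to the compact set $\{J\le1\}$ tends to zero in probability. By Prokhorov's theorem, the vectors $V_{n,k}X^{(n)}$ are therefore tight.

Every subsequence has a further subsequence along which $(p_n)$ lies in one of the four regimes, $R_n\Rightarrow R$ in $[0,\infty]$, and $s_n/n\to\varsigma\in[0,\infty]$. Fix such a subsequence. The LDP with rate $J$ persists along it. We first exclude degenerate limits and then show that the limits do not depend on the subsequence.

\emph{Step 1: the exponent and the radius are non-degenerate.} If $\mu_{VX^{(n)}}$ converged to a single measure uniformly in $V$, then $J$ would take only the values $0$ and $\infty$. Theorem \ref{thm:D}(i) thus excludes regime (D). In the other regimes, Lemma \ref{lem:transfer} shows that the vector $T_nS_{V_{n,k}}$ converges in distribution to $\nu_0$, which has no atom at the origin. By \eqref{eq:rep} and tightness, $R<\infty$ almost surely. If $q=2$ or $R=0$ almost surely, then $R\circ K$ is a single point, which is excluded by \eqref{eq:transfer}. So Theorem \ref{thm:LDP} applies along the subsequence.

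\emph{Step 2: the speed.} Suppose that $\varsigma=0$. Every $\nu\ne R\circ\nu_0$ has a neighbourhood of probability at most $e^{-cn}$ for some $c>0$ and all large $n$, so $J(\nu)=\infty$. As $\inf J=0$, this contradicts non-triviality.

Suppose that $\varsigma=\infty$. The compact set $R\circ K$ is the closure of $\dom\cI^R$. Each neighbourhood of one of its points therefore has probability at least $e^{-Cn}$ for some $C<\infty$ and all large $n$. The upper bound of the LDP and lower semicontinuity give $J=0$ on $R\circ K$. By \eqref{eq:transfer}, $J=\infty$ outside this set. This again contradicts non-triviality.

Hence $0<\varsigma<\infty$, and $J=\cI^R/\varsigma$ by uniqueness of rate functions.

\emph{Step 3: the rate function determines the limits.} The first marginal of $\mu_n$ is distributed as $\mu_{V_{n,1}X^{(n)}}$. By contraction it satisfies an LDP with speed $s_n$ along the full sequence. By Theorem \ref{thm:LDP}, its rate function is $\cI^R/\varsigma$, taken with $k=1$. We may thus assume that $k=1$. The set $D=\dom\cI^R$ and the zero $\nu_*=R\circ\nu_0\ne\delta_0$ do not depend on the subsequence.

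In regime (A), the members of $\dom\cI_q$ have variance $1$ and uniformly bounded fourth moments. So $\delta_0\notin K$, and $\delta_0\notin\overline D=R\circ K$.

In regime (C), the values of $\int|x|^\alpha\lambda(\mathrm dx)$ for $\lambda\in\dom\cH$ fill an interval with endpoints $0$ and $1$. The upper bound is Jensen's inequality, and uniform laws on short subintervals of $(0,1)$ attain all values in $(0,1)$. Thus $D$ consists of the dilates $a\circ\nu_*$, where $a$ runs through an interval with endpoints $0$ and $(\EE|N_1|^\alpha)^{-1/\alpha}$. The same holds in regime (B) with $\alpha=2$. In these two regimes $\delta_0\in\overline D$, which distinguishes them from (A). Different factors $a$ give different measures, and $(\EE|N_1|^\alpha)^{1/\alpha}$ is strictly increasing in $\alpha$. So $(D,\nu_*)$ determines the regime and $\alpha$.

Set $\alpha=2$ in regime (A) as well, and $c_2=1/2$. The characteristic function of $\nu_*$ is
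\[
t\mapsto\EE\exp\big(-c_\alpha\,\EE|N_1|^\alpha\,|t|^\alpha R^\alpha\big).
\]
It determines the law of $R$, by uniqueness of Laplace transforms.

In regime (A), Lemma \ref{lem:inj} now recovers $\dom\cI_q$ as the set of regular $\nu$ with $R\circ\nu\in D$. The fourth cumulants of these laws are $\kappa_q\sum_jA_{1,j}^4$, where $\kappa_q$ is the fourth cumulant of $Z_1'/\sigma_q$. They fill the set $\kappa_q\cdot[0,1)$, so $\kappa_q$ is determined. By Euler's product formula,
\[
\kappa_q+3=\frac{\Gamma(5/q)\Gamma(1/q)}{\Gamma(3/q)^2}=\frac95\prod_{m\ge1}\Big(1-\frac4{(3+mq)^2}\Big)^{-1},\qquad\kappa_\infty+3=\frac95.
\]
This is strictly decreasing on $(0,\infty]$, so $q$ is determined. Finally, $J=\cI^R/\varsigma$ determines $\varsigma$.

All subsequential limits of $(p_n,\min\{p_n\log n,c_*\})$, of $\cD(R_n)$ and of $s_n/n$ therefore coincide. The full sequences converge, and by Steps 1 and 2 their limits are of the required kind.
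\end{proof}

It remains to prove the corollary and the proposition.

\begin{proof}[Proof of Corollary \ref{cor:CLT}]
By passing to subsequences, we may assume that $(p_n)$ lies in one of the four regimes. In (D) we have $\tau=-\infty$, and $V_{n,k}X^{(n)}$ is tight by isotropy, so Theorem \ref{thm:D}(i) gives the claim.

In the other regimes $np\to\infty$. Write $X^{(n)}=a_nU^{1/n}Y^{(n)}$. By Proposition \ref{prop:SZ}, isotropy means that $a_n^2\frac n{n+2}\sigma_p^2=\EE\|Z^{(n)}\|_p^2$. With $a=n/p$,
\[
\log\frac{\EE\|Z^{(n)}\|_p^2}{n^{2/p}}=\int_0^{2/p}\big(\psi(a+s)-\log a\big)\dint s\in\Big[-\frac2n,\frac4{np}\Big].
\]
Hence $a_n\sim n^{1/p}/\sigma_p$. Put $g_p(\beta)=\sigma_p^{-2}\,\EE\min\{Z_1^2,\beta^{2/p}\}$, an increasing function with values in $[0,1]$. By \eqref{eq:bn}, $g_p(\beta_n)=b_n^2/(n\sigma_p^2)$, where $\beta_n=b_n^p$. It follows that $R_n^2-g_p(\beta_n)\to0$ in probability. In regime (A), $\tau=\infty$ and $g_p(\beta_n)\to1$.

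Now let $p\to0$. Biasing the law of $Z_1$ by $Z_1^2$ gives $g_p(\beta)=\EE\min\{1,(\beta/\Xi)^{2/p}\}$, where $\Xi/p$ is gamma distributed with shape $3/p$ and rate $1$. Since $(\Xi-3)/\sqrt{3p}\Rightarrow N_1$, we have
\[
g_p(3+y\sqrt p)\to\Phi(y/\sqrt3)\qquad\text{for each }y\in\RR.
\]
The function $G_n$ from the proof of Lemma \ref{lem:pi} equals $n\sigma_p^2\beta^{-2/p}g_p(\beta)$. Stirling's formula gives $p\log\sigma_p^2=3\log3-2+O(p)$, and so
\[
\sqrt p\,\log G_n(3+y\sqrt p)=\tau_n-2y/3+o(1).
\]
By monotonicity, $(\beta_n-3)/\sqrt p\to3\tau/2$ and $g_p(\beta_n)\to\Phi(\sqrt3\,\tau/2)$, also when $\tau=\pm\infty$.

In all three regimes, $R_n$ thus converges in probability to the constant $R=\Phi(\sqrt3\,\tau/2)^{1/2}$. By Lemma \ref{lem:transfer}, $\mu_n\to R\circ\nu_0$ in probability. If $\tau>-\infty$, the regime is (A) or (B) and $\nu_0=\gamma_k$. If $\tau=-\infty$, then $R=0$. This proves the first assertion, and the second follows by passing to subsequences along which $\tau_n$ converges.
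\end{proof}

The extremal densities in the last proof are of the type that appears in moment-entropy inequalities \cite{LYZ}.

\begin{proof}[Proof of Proposition \ref{prop:asa}]
Symmetrization preserves $\bS_\alpha(\lambda)$ and does not increase $\cH(\lambda)$, so we consider only origin-symmetric $\lambda$. For these, $\bS_\alpha(\lambda)=\nu$ means that $\Lambda$ is the image of $\|x\|_2^\alpha\lambda(\mathrm dx)$ under $x\mapsto x/\|x\|_2$. If $\cH(\lambda)<\infty$, then $\lambda$ has a density, so $\Lambda$ is non-zero and has a density $g$. For any such $g$, H\"older's inequality gives $0<\Omega<\infty$.

Put $\varrho=(\Omega/k)^{1/\alpha}g^{1/(k+\alpha)}$. Let $\lambda_*$ have the density
\[
Q^{-1}\exp\Big(-\frac{r^\alpha}{\alpha\,\varrho(u)^\alpha}\Big)\ \text{ at }x=ru,\qquad Q=(\Omega/k)^{1+k/\alpha}\,\alpha^{k/\alpha}\,\Gamma(1+k/\alpha),
\]
for $r>0$ and $g(u)>0$, and density zero elsewhere. We use polar coordinates and the identity
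\[
\int_0^\infty r^{s-1}e^{-(r/\varrho)^\alpha/\alpha}\dint r=\varrho^s\alpha^{s/\alpha-1}\Gamma(s/\alpha).
\]
With $s=k$ it shows that $\lambda_*$ is a probability measure. With $s=k+\alpha$ it shows that $\|x\|_2^\alpha\lambda_*(\mathrm dx)$ has image $\Lambda$. With $s=k+2$ it shows that $C(\lambda_*)$ is the left side of \eqref{eq:asacond}.

Let $\lambda\in\dom\cH$ be symmetric with $\bS_\alpha(\lambda)=\nu$. Then $\lambda$ is carried by the cone over $\{g>0\}$, and
\[
\int\frac{\|x\|_2^\alpha}{\varrho(x/\|x\|_2)^\alpha}\,\lambda(\mathrm dx)=\int_{\{g>0\}}\varrho^{-\alpha}g\dint u=k.
\]
The relative entropy of $\lambda$ with respect to $\lambda_*$ is therefore $H(\lambda\,|\,\lambda_*)=-h(\lambda)+\log Q+k/\alpha$. Equivalently,
\[
\cH(\lambda)=\frac k2\log(2\pi e)-\log Q-\frac k\alpha+H(\lambda\,|\,\lambda_*).
\]
Since relative entropy is non-negative, this proves \eqref{eq:asa}. The infimum defining $\cJ_\alpha(\nu)$ is attained whenever it is finite. So equality holds exactly when $\lambda_*\in\cC_k$, which is condition \eqref{eq:asacond}.
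\end{proof}

\end{document}
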